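# Recovering Deep Overlapping Hierarchies from a Single Network: A Phase Transition in Generative Models for Multiplex Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the deep generative model of Zhou, Gu and Dunson, in which each observed network descends from a chain of smaller latent networks through a hierarchy of overlapping communities. Existing guarantees hold the hierarchy fixed and let the number of networks diverge. We show that one network can be enough, at any depth, even when communities have only two members. Suppose that communities have bounded size and at least $b$ pure nodes, and that a latent edge raises the probability of the edges below it by $\theta$. If $b\theta>1$, a polynomial-time algorithm exactly recovers all but a bounded number of layers from one network. This threshold is sharp in the minimax sense. For assortative hierarchies of depth $K$, full recovery takes order $1$, $K\log K$ or $(b\theta)^{-2K}$ networks, according as $b\theta$ is above, at or below one. When nodes have at most two communities, we also obtain matching bounds for each layer, and determine up to an additive constant how many layers one network reveals. With a larger constant number of pure nodes, one network suffices even if every pair of communities has its own unknown weight.

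## 1 Introduction

Multiplex network data consist of several networks on a common set of nodes, such as the brain connectomes of different individuals. A central goal is to learn how the nodes are organized at many resolutions: which small groups they form, which larger groups those form, and where the groups overlap.

Zhou, Gu and Dunson (2024) proposed a deep generative model for this purpose. Every layer of the model is a network, and the nodes of each layer are the communities of the layer below. They proved identifiability when every community has two pure nodes, generic identifiability under weaker conditions, and posterior consistency as the number $N$ of networks diverges. These results do not say how much data a deep hierarchy requires, or whether it can be learned efficiently. The authors point to both gaps. They describe parameter guarantees as difficult when $N$ is fixed and the number of nodes grows, and they close by asking for computation that scales to very deep architectures.

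Our goal is to determine how deep into the hierarchy the data can see. We concentrate on communities of bounded size, so that the depth is logarithmic in the number of observed nodes. No latent edge can then be estimated consistently, and a community has too few internal edges to stand out by its density. Nevertheless, the hierarchy can be recovered exactly from one network. The row of a latent adjacency matrix acts as a long random signature, which the members of that community inherit. A sharp threshold decides whether these signatures survive the passage through many layers.

There is a large literature on hierarchical community detection, including recursive partitioning (Li et al., 2022), detectability limits (Peel and Schaub, 2020) and exact recovery thresholds at intermediate depths (Dreveton et al., 2023). It concerns nested partitions whose cells grow with the network. Planted partitions with many or small communities are studied by Chin et al. (2025), Carpentier et al. (2025) and Gösgens and Dreveton (2025), in models with one level and no latent network. For deep models with vector-valued binary layers, identifiability is established by Gu and Dunson (2023), Lee and Gu (2025) and Feldman and Gu (2026). Arora et al. (2014) and Ren et al. (2026) give learning algorithms for other deep generative models, using many independent samples.

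The closest precedent is the phase transition in phylogenetics (Mossel, 2004; Daskalakis et al., 2011; Mossel et al., 2013), which Mossel (2016) connected to deep learning. There, the number of samples needed to learn a latent tree jumps from logarithmic to polynomial at the threshold of Kesten and Stigum (1966). We borrow the strategy of alternating between recovering a layer and estimating the states above it. Our use of plain averages for the latter is in the spirit of Roch (2010). Our lower bound builds on Evans et al. (2000) and on information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020). Comparing two rows through their inner products with other rows is an idea of Zhang et al. (2017) and Bunea et al. (2020).

Three features of the present problem call for new arguments. There are no independent samples, so the columns of one network must take their place, although they are dependent and their own memberships are unknown. Overlap makes the hierarchy a graph with nonlinear interactions in place of a tree. Finally, the optimal rate requires overlapping memberships to be identified from second moments. We address these points with a weighting that concentrates on pure columns before they are known, a sample splitting scheme inside a single network, and a quadratic score for overlaps.

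Section 2 describes the model, and Section 3 states the results. Section 4 gives the algorithms, and Section 5 discusses limitations. The supplementary material following the references contains the proofs.

**Notations.** We write $[k]=\{1,\dots,k\}$ and $\sigma(x)=1/(1+e^{-x})$. We use $\operatorname{ave}$ for a uniform average over the indicated set, and $\langle\cdot\rangle$ for the average over the $N$ networks. We write $x\asymp y$ if $x/y$ lies between two positive constants.

## 2 Deep Generative Model for Multiplex Networks

### 2.1 General $(K+1)$-layer Model

Layer $k\in\{0,\dots,K\}$ has $p_k$ nodes. For $k\ge1$, the connection matrix $\mathbf A_k\in\{0,1\}^{p_k\times p_{k-1}}$ assigns to node $i$ a set $a_{k,i}\subseteq[p_{k-1}]$ of communities. A node is *pure* if it has one community, and *mixed* if it has more. Two nodes with the same set of communities are *twins*.

Each layer carries a symmetric binary matrix $\mathbf X_k$ with unit diagonal. The top matrix $\mathbf X_0$ has an arbitrary law $\boldsymbol\nu$. Given the layers above, the entries $X_{k,ij}$ with $i<j$ are independent Bernoulli variables with means

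$$
\pi_{k,ij}=\sigma\Big(C_k+\sum_{s\in a_{k,i}}\sum_{t\in a_{k,j}}\Gamma_{k,st}X_{k-1,st}\Big),\tag{1}
$$

where $\boldsymbol\Gamma_k$ is symmetric with positive entries. We also use (1) to define $\pi_{k,ii}$. The data are $N$ independent copies of $\mathbf X_K$. We write $\boldsymbol\Theta$ for the continuous parameters and $\mathbf A_{k:K}=(\mathbf A_k,\dots,\mathbf A_K)$.

### 2.2 Parameter Spaces

Fix integers $b\ge2$, $S\ge2$ and $D>b$, and a real number $M\ge1$. We use two spaces of hierarchies.

- $\mathcal A(b,S)$ requires that $p_0\ge2$, that each node below the top has between $1$ and $S$ communities, and that each community has at least $b$ pure nodes.
- $\mathcal A(b,S,D)$ further requires that $p_0\le D$ and that each community has at most $D$ members. Then $2b^k\le p_k\le D^{k+1}$.

The value $b=2$ is the pure node condition for strict identifiability in Zhou et al. (2024), and $S=2$ covers the sparsity levels they recommend. We use three nested spaces of continuous parameters.

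- $\mathcal T$ requires only $|C_k|\le M$ and $1/M\le\Gamma_{k,st}\le M$.
- $\mathcal T_{\mathrm c}\subset\mathcal T$ requires the off-diagonal entries of $\boldsymbol\Gamma_k$ to have a *common* value $\delta_k$.
- $\mathcal T_{\mathrm a}\subset\mathcal T_{\mathrm c}$ requires the *assortativity* condition $\Gamma_{k,ss}\ge S\delta_k+1/M$.

Zhou et al. first introduce their model with common weights, and the weights in their main simulation are assortative. On $\mathcal T_{\mathrm c}$ we define

$$
\theta_k=\sigma(C_k+\delta_k)-\sigma(C_k),\qquad V_k=\sum_{h=k}^K\ \prod_{j=k+1}^h(b\theta_j)^{-2}.\tag{2}
$$

The quantity $V_k\ge1$ bounds the variance with which an edge of layer $k$ can be estimated from its pure descendants. An edge has at least $b^2$ pure children, so the Kesten–Stigum condition reads $b^2\theta^2>1$.

## 3 Theoretical Properties

Latent nodes can only be identified up to relabeling, which leads to the following definition.

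**Definition 1 (Exact Recovery).** An estimator *recovers* $\mathbf A_{k:K}$ if there are permutation matrices $\mathbf P_{k-1},\dots,\mathbf P_{K-1}$ such that $\hat{\mathbf A}_j=\mathbf P_j\mathbf A_j\mathbf P_{j-1}^\top$ for all $j\ge k$, where $\mathbf P_K=\mathbf I$.

Recovery includes the widths of these layers. In Theorems 1 and 2, $\tau\ge1$ is arbitrary and $B$ depends only on $S,D,M,\tau$. The algorithms are given these constants and $b$. They are not given the depth, the latent widths or $\boldsymbol\Theta$. Set $\rho=2$ if $S=2$, and $\rho=S+1$ if $S\ge3$.

**Theorem 1 (Recovery from One Network).** *There are a constant $B$ and an algorithm using $O(p_K^{S+2})$ operations with the following property. Let $(\mathbf A,\boldsymbol\Theta)\in\mathcal A(b,S,D)\times\mathcal T_{\mathrm c}$ and $N=1$. If*

$$
p_j\ge BV_j^{\rho}\log p_j\quad\text{for all }j\ge k,
$$

*then the algorithm recovers $\mathbf A_{k:K}$ with probability at least $1-2p_k^{-\tau}$.*

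If $b\theta_j\ge1+\epsilon$ for all $j$, then $V_j\le1+1/\epsilon$. The condition then only asks that $p_k$ exceed a constant, so one network reveals all but a bounded number of layers, however large $K$ is. For $b=2$, it suffices that the $\theta_j$ stay above a constant greater than $1/2$. Some exception for the top layers is unavoidable, since in a layer of bounded width every adjacency matrix has probability bounded below under every $\mathbf A_k$.

The latent networks themselves remain unrecoverable. For $1\le k<K$, an entry of $\mathbf X_k$ affects at most $D^2$ entries of $\mathbf X_{k+1}$. Its conditional probability given every other entry of every layer is therefore bounded away from zero and one.

Replication helps when the condition of Theorem 1 fails. The next two theorems identify the cost of layer $k$ as

$$
n_k=\min\{V_k,\ V_k^2/p_k\}\,\log p_k .
$$

**Theorem 2 (Recovery from Several Networks).** *Let $S=2$. There are a constant $B$ and a polynomial-time algorithm with the following property. If $(\mathbf A,\boldsymbol\Theta)\in\mathcal A(b,2,D)\times\mathcal T_{\mathrm a}$ and $N\ge B\max_{j\ge k}n_j$, then the algorithm recovers $\mathbf A_{k:K}$ with probability at least $1-2p_k^{-\tau}$.*

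**Theorem 3 (Lower Bound).** *Let $k\in[K]$. Let each $\boldsymbol\Gamma_j$ have off-diagonal entries $\delta_j$ and diagonal entries $\gamma_j$, let $C_j=-\delta_j/2$, and let $\boldsymbol\nu$ be uniform. Suppose $b\theta_j\le1$ for $j\le k$. Then there is a family of hierarchies in $\mathcal A(b,S,b+1)$, with common widths $3b^j\le p_j\le4b^j$, such that the following holds. If $N\le n_k/(80b^5)$, every estimator recovers $\mathbf A_{k:K}$ with probability less than $3/4$ under some member of the family.*

The two terms in $n_k$ reflect two kinds of evidence that a pair of nodes share a community. One is the edge joining them, which is seen with variance $V_k$. The other is the agreement of their rows, which is seen through about $p_k$ products of variance $V_k^2$. Theorem 3 shows that nothing else helps by more than a constant factor. This remains true when the whole hierarchy is known except for the community of one node.

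For the next two statements, fix $\theta\in(0,1)$ and let $M$ be large enough in terms of $S$ and $\theta$. Let $\mathcal H_K$ consist of the depth-$K$ models in $\mathcal A(b,S,D)\times\mathcal T_{\mathrm a}$ with all $\theta_j\ge\theta$. We call $\mathbf A_{k:K}$ *recoverable* if some estimator recovers it with probability at least $3/4$ throughout $\mathcal H_K$.

**Corollary 1 (Phase Transition).** *As $K\to\infty$, the smallest number of networks from which the whole hierarchy is recoverable satisfies*

$$
N^*(K)\asymp\begin{cases}1,&b\theta>1,\\ K\log K,&b\theta=1,\\ (b\theta)^{-2K},&b\theta<1.\end{cases}
$$

**Corollary 2 (Visible Depth).** *Let $S=2$ and $b\theta<1$. The largest $d$ for which $\mathbf A_{(K-d+1):K}$ is recoverable from one network is*

$$
d^*(K)=\frac{K\log b-\log K}{\log(b^{-3}\theta^{-4})}+O(1).
$$

Both limits are attained in polynomial time. The visible fraction of layers increases to one as $b\theta\uparrow1$.

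We finally drop the assumptions of common weights and bounded communities. The number of unknown weights may now be of the same order as the number of observed edges. Let $D_j$ denote the largest column sum of $\mathbf A_j$.

**Theorem 4 (Arbitrary Weights).** *There are constants $b_0$ and $B$, depending only on $S$ and $M$, and a polynomial-time algorithm with the following property. For $(\mathbf A,\boldsymbol\Theta)\in\mathcal A(b_0,S)\times\mathcal T$, $N=1$ and $k\ge2$, the algorithm recovers $\mathbf A_{k:K}$ with probability at least*

$$
1-\sum_{j=k}^Kp_j^B\exp\{-p_j/(BD_j)\}.
$$

These results have a direct Bayesian consequence. Suppose a prior is supported on parameters for which one of our estimators fails with probability at most $\epsilon$, and draw the truth from this prior. Given the data, a posterior draw has the same law as the truth. Each therefore disagrees with the estimator with probability at most $\epsilon$, and the expected posterior mass on incorrect values of $\mathbf A_{k:K}$ is at most $2\epsilon$. In this prior-averaged sense, the posterior is consistent with $N=1$.

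## 4 Computation

The algorithms use the constant $\kappa=\sigma\{-(S^2+1)M\}/(2M)<1/4$. They work upward from layer $K$, and stop if a step is not well defined. Communities are labeled in the order of their smallest pure nodes. We assume without loss of generality that the true hierarchy is labeled in the same way.

### 4.1 Bottom-up Pooling

Set $\mathbf Y_K=\mathbf X_K$ in each network. Once $\mathbf A_k$ has been found, let $P_s$ be the first $b$ pure nodes of community $s$, and set

$$
Y_{k-1,st}=\operatorname*{ave}_{i\in P_s,\ j\in P_t}Y_{k,ij},\qquad s\ne t.\tag{3}
$$

**Lemma 1.** *Let $\boldsymbol\Theta\in\mathcal T_{\mathrm c}$, and pool along the true hierarchy. There are constants $\alpha_k$ and $\beta_k>0$ such that $Z_{k,ij}=(Y_{k,ij}-\alpha_k)/\beta_k$ has the following property. Conditionally on layers $0,\dots,k-1$, these variables are independent over pairs $i<j$ and over networks, and*

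$$
\mathbb E\exp\{t(Z_{k,ij}-\pi_{k,ij})\}\le\exp(t^2V_k/8),\qquad t\in\mathbb R.\tag{4}
$$

Pooling uses no estimated weights, so estimation errors do not accumulate across layers. It remains to find $\mathbf A_k$ from $\mathbf Y_k$ without knowing $\alpha_k$ or $\beta_k$. We drop the index $k$, and write $p=p_k$ and $q=p_{k-1}$.

### 4.2 The Row Method

The method has six steps and uses a large constant $T$.

**Step 1 (Standardization).** Let $\hat\alpha$ be the mean of the off-diagonal entries of $\langle\mathbf Y\rangle$. Let $\hat\beta$ be the smallest number of the form $2^r$, $r\in\mathbb Z$, with

$$
\hat\beta^2\ge\max_{i\ne j}\ \operatorname*{ave}_{l\ne i,j}\langle(Y_{il}-\hat\alpha)(Y_{jl}-\hat\alpha)\rangle .
$$

Set $U_{il}=(Y_{il}-\hat\alpha)/\hat\beta$, and add a constant row $U_{0l}=1$.

**Step 2 (Weights).** For $J\subseteq[p]$, define a probability vector on $J$ by

$$
w^J_l\propto\exp\Big(-T\operatorname*{ave}_{u\in J\setminus\{l\}}\langle U_{lu}\rangle\Big).
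$$

A mixed node has larger expected degree than the pure nodes of its own communities. The weights therefore concentrate on pure nodes, even though no degree threshold need separate the two types.

**Step 3 (Twins).** Let $G_{iu}=\sum_lw_l^{[p]\setminus\{i,u\}}\langle U_{il}U_{ul}\rangle$. Declare $i$ and $j$ twins if $|G_{iu}-G_{ju}|\le\kappa^3/(100S)$ for all $u\in\{0,\dots,p\}\setminus\{i,j\}$. Let $R$ contain the first node $u$ of every twin class of size at least two, and let $u'$ be the second node of that class.

**Step 4 (Calibration).** For $r=1,2,3$, let $\mu_r=2\sum_{u<l}w_u^Rw_l^R\langle\xi_{r,ul}\rangle$, where $u,l\in R$ and

$$
\xi_{1,ul}=U_{u'l'},\qquad\xi_{2,ul}=U_{ul'}U_{u'l},\qquad\xi_{3,ul}=U_{ul'}U_{u'l}U_{u'l'}.
$$

Of the four entries joining $\{u,u'\}$ to $\{l,l'\}$, the weights use one and the moments use the other three. Let $\hat g_0<\hat g_1$ be the roots of

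$$
(\mu_2-\mu_1^2)x^2-(\mu_3-\mu_1\mu_2)x+(\mu_1\mu_3-\mu_2^2),\tag{5}
$$

and set $W_{il}=(U_{il}-\hat g_0)/(\hat g_1-\hat g_0)$.

**Step 5 (Pure nodes).** Declare the class of $u\in R$ pure if

$$
\sum_{l\in R\setminus\{u\}}w_l^R\langle W_{ul'}(W_{u'l}-1)\rangle\le\kappa^3/2 .
$$

The pure classes define the communities. Denote their first nodes by $v_1,\dots,v_q$. All other nodes are declared mixed.

**Step 6 (Overlaps).** If $S\ge3$, assign to a mixed node $j$ the smallest set $F\subseteq[q]$ with $|F|\le S$ and

$$
\operatorname*{ave}_{t\notin F}\Big\langle W_{jv_t}\prod_{s\in F}(1-W_{v_sv_t})\Big\rangle\le\kappa^{S+1}/2.\tag{6}
$$

If $S=2$, assign to $j$ the pair $\{s,s'\}$ that minimizes, jointly with $c\in[1,1/\kappa]$, the score $\operatorname{ave}_{t\ne s,s'}\langle\ell_c(W_{jv_t},W_{v_sv_t},W_{v_{s'}v_t})\rangle$, where

$$
\ell_c(m,x,y)=\big\{(2c-3)(1-x-y)-\tfrac32(x+y)\big\}m+\tfrac12(x+y)+(c^2-1)xy.\tag{7}
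$$

This score has degree two in the data, which gives the optimal exponent $\rho=2$.

**Proposition 1.** *There are constants $T$ and $B$, depending only on $S,D,M,\tau$, such that the following holds on $\mathcal A(b,S,D)\times\mathcal T_{\mathrm c}$. If $p\ge\max(B,V)$ and $Np\ge BV^\rho\log p$, the row method applied to correctly pooled data returns $\mathbf A_k$ with probability at least $1-p^{-\tau}$.*

### 4.3 The Mean Method

The inclusion order of the sets $a_i$ determines $\mathbf A_k$. The pure nodes are the minimal ones, and equivalent minimal nodes define one community. A node belongs to that community exactly when it lies above these pure nodes.

Let $\Delta$ be the difference between the largest and smallest off-diagonal entries of $\langle\mathbf Y\rangle$. The mean method declares $a_i\subseteq a_j$ if $\langle Y_{il}-Y_{jl}\rangle\le\kappa\Delta/2$ for all $l\ne i,j$.

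**Proposition 2.** *There is a constant $B$, depending only on $S,M,\tau$, such that the following holds on $\mathcal A(b,S)\times\mathcal T_{\mathrm a}$. If $N\ge BV\log p$, the mean method applied to correctly pooled data returns $\mathbf A_k$ with probability at least $1-p^{-\tau}$.*

### 4.4 Arbitrary Weights

With arbitrary weights, the pooled entries no longer share a location and scale. We instead keep a binary estimate $\hat{\mathbf X}_k$, starting from $\hat{\mathbf X}_K=\mathbf X_K$. Choose an integer $r$ with $(1-\kappa)^r\le\frac12\kappa^{S^2+S+1}$, and set

$$
r_0=(S+1)r,\qquad\eta=\tfrac12\kappa^{r_0+S^2+S+1}.
$$

Declare $a_i\subseteq a_j$ if, for all disjoint $F,F'\subseteq[p]\setminus\{i,j\}$ with $|F|+|F'|\le r_0$,

$$
\frac1p\sum_{l\notin\{i,j\}\cup F\cup F'}(\hat X_{il}-\hat X_{jl})\prod_{u\in F}\hat X_{ul}\prod_{u\in F'}(1-\hat X_{ul})\le\frac\eta2.\tag{8}
$$

Read $\mathbf A_k$ from this order, and form the block averages (3) of $\hat{\mathbf X}_k$ with $b=b_0$. Let $y$ be their empirical $\kappa/2$-quantile. Set $\hat X_{k-1,st}=1$ exactly when the corresponding block average exceeds $y+\kappa/2$.

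## 5 Discussion

Several questions remain open. First, our threshold is sharp over a class of models, and the lower bound uses balanced intercepts and nearly regular hierarchies. A particular model can be easier, because extra members carry information and asymmetric channels can beat the Kesten–Stigum bound (Mossel, 2001). Second, Corollary 1 holds for every $S$, but we do not claim that the exponent $\rho$ for an individual layer is optimal when $S\ge3$. Third, the constant $b_0$ in Theorem 4 is large, and we do not know the threshold for arbitrary weights. Fourth, we assume edge probabilities bounded away from zero, which excludes sparse networks. Finally, our tuning constants are chosen for the proofs. It would be useful to test practical versions of the row method as initializations for posterior sampling.

# Supplementary Material

## A Preliminaries

### A.1 Basic Facts

All logits in (1) have absolute value at most $(S^2+1)M$, and $\sigma'(x)\ge\sigma(-|x|)/2$. This gives two facts used throughout.

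- Every edge probability lies in $[\kappa,1-\kappa]$.
- Within this range, raising a logit by at least $1/M$ raises the probability by at least $\kappa$.

When studying a layer $k\ge2$, we write $\mathbf H=\mathbf X_{k-1}$ and condition on layers $0,\dots,k-2$ of all networks. The off-diagonal entries of the matrices $\mathbf H^{(n)}$ are then independent, with means in $[\kappa,1-\kappa]$. We write $\mathsf Ef$ for the conditional expectation of $\langle f(\mathbf H)\rangle$. Under $\mathsf E$, any specification of $r$ off-diagonal entries has probability at least $\kappa^r$.

### A.2 Two Concentration Inequalities

**Lemma A.1.** *Let $\xi_1,\dots,\xi_n$ be independent. Let each be a product of at most $r$ independent variables that have means in $[0,1]$ and satisfy (4) with $V\ge1$. Let $|w_i|\le w_{\max}/n$ and $4\le L\le n^{1/(2r+2)}$. Then, with probability at least $1-e^{-L}$,*

$$
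\Big|\sum_iw_i(\xi_i-\mathbb E\xi_i)\Big|\le C_r\,w_{\max}\sqrt{V^rL/n}.
$$

*Proof.* For independent centered variables $\zeta_i$ and $L\ge2$, the Rosenthal inequality of Pinelis (1994, Theorem 4.1) gives, with an absolute constant $C$,

$$
\Big\|\sum\zeta_i\Big\|_L\le C\Big\{\sqrt L\Big(\sum\mathbb E\zeta_i^2\Big)^{1/2}+L\Big(\sum\mathbb E|\zeta_i|^L\Big)^{1/L}\Big\}.
$$

By (4), $\|\xi_i\|_2\le C_rV^{r/2}$ and $\|\xi_i\|_L\le C_r(VL)^{r/2}$. The $L$-norm of our sum is therefore at most $C_rw_{\max}V^{r/2}(\sqrt{L/n}+L^{1+r/2}n^{-3/4})$. The second term is at most the first. Markov's inequality completes the proof. ∎

**Lemma A.2.** *Let $\Sigma\subseteq[q]$. For $l\in[p]$, let $f_l(\mathbf H)\in[-1,1]$ depend only on the entries $H_{st}$ with $s\in\Sigma$ and $t\in a_l$. For fixed weights $0\le w_l\le w_{\max}/p$,*

$$
\mathbb P\Big(\Big|\sum_lw_l(\langle f_l\rangle-\mathsf Ef_l)\Big|>\epsilon\Big)\le2\exp\Big(-\frac{\epsilon^2Np}{4w_{\max}^2D_kS|\Sigma|}\Big).
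$$

*Proof.* Let $c_{st}$ count the functions that depend on $H_{st}$. Then $c_{st}\le2D_k$ and $\sum_{s<t}c_{st}\le S|\Sigma|p$. Changing this entry in one network changes the sum by at most $2c_{st}w_{\max}/(Np)$. The squares of these bounds add up to at most $8w_{\max}^2D_kS|\Sigma|/(Np)$. Apply the bounded differences inequality (McDiarmid, 1989). ∎

### A.3 Proof of Lemma 1

Fix a pair $\{i,j\}$ in layer $k$. The sets $P_s$ select $b^{2(h-k)}$ of its descendant entries in layer $h\ge k$. For $h>k$, each selected entry joins two pure nodes and so has a single parent entry. Its conditional mean is $\sigma(C_h)$ plus $\theta_h$ times that parent. The trees below distinct pairs are disjoint, which gives the independence.

Let $\bar X_h$ be the average of the selected entries in layer $h$. Then

$$
\bar X_k=\pi_{k,ij}+\zeta_k,\qquad\bar X_h=\sigma(C_h)+\theta_h\bar X_{h-1}+\zeta_h\quad(h>k).
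$$

Given the layers above $h$, Hoeffding's lemma yields $\mathbb Ee^{t\zeta_h}\le\exp(t^2b^{-2(h-k)}/8)$. Solving the recursion with $\beta_k=\prod_{h>k}\theta_h$, we obtain

$$
Y_{k,ij}=\bar X_K=\alpha_k+\beta_k\Big(\pi_{k,ij}+\sum_{h=k}^K\frac{\zeta_h}{\theta_{k+1}\cdots\theta_h}\Big),
$$

where $\alpha_k$ does not depend on the pair. Iterated conditional expectations give (4). ∎

## B Recovery with Common Weights

### B.1 Proof of Theorems 1 and 2

Apply Propositions 1 and 2 to the data pooled along the true hierarchy. If the chosen method succeeds on these data in every layer $j\ge k$, then by induction the algorithm pools correctly and recovers $\mathbf A_{k:K}$. Since $p_{j+1}\ge2p_j$, the failure probability is at most $\sum_{j\ge k}p_j^{-\tau}\le2p_k^{-\tau}$.

For Theorem 1, use the row method in every layer. The hypothesis implies $p_j\ge\max(B,V_j)$, so Proposition 1 applies. A layer costs $O(p_j^{S+2})$ operations, and the widths decrease geometrically.

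For Theorem 2, let $B_0\ge1$ be valid in both propositions, and take $B=B_0^2$. Use the row method if $p\ge B_0$ and $N<B_0p\log p$, and the mean method otherwise.

In the first case, $\min(V,V^2/p)<p$. Hence $V<p$, the minimum equals $V^2/p$, and Proposition 1 applies.

In the second case, we check that $N\ge B_0V\log p$. If $p<B_0$ or $V>p$, this follows from $\min(V,V^2/p)\ge V/B_0$. Otherwise $N\ge B_0p\log p\ge B_0V\log p$. ∎

### B.2 Proof of Proposition 1

Take $B>D^2$, so that $p\ge B$ forces $k\ge2$. In this section, $O(\cdot)$ hides constants depending only on $S$ and $M$. A term is $o(1)$ if it tends to zero uniformly as $B\to\infty$ with $S,D,M,\tau,T$ fixed. Set

$$
\omega=D\exp(-T\kappa^2/3).
$$

We first choose $T$ to make all $O(\omega)$ terms small, and then choose $B$.

Write $U=(Z-z)/\lambda$, where $z=(\hat\alpha-\alpha)/\beta$ and $\lambda=\hat\beta/\beta$. Call a value of $\lambda$ *admissible* if it lies in $[\kappa^2,3]$ and $\lambda\beta$ is a power of two. There are $O(1)$ admissible values. For a fixed one, $w^J$ depends only on the entries of $\mathbf Z$ inside $J\times J$, because $z$ cancels on normalization.

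Let $J$ be either $[p]$ or the true set $R$. Each contains the true nodes $v_1,\dots,v_q$, so $|J|\ge p/D$. Define population weights on $J$ by

$$
d_l=\operatorname*{ave}_{u\in J}\mathsf E\pi_{lu},\qquad\bar w_l^J\propto\exp(-Td_l/\lambda).
$$

For admissible $\lambda$, we claim that

$$
\max_l\bar w_l^J\le De^{T/\kappa^2}/p,\qquad\sum_{l\text{ mixed}}\bar w_l^J\le\omega.\tag{9}
$$

The first bound follows from $d_l\in[0,1]$. For the second, let $l$ be mixed and pick distinct $s,s'\in a_l$. For each $u$, pick $t\in a_u$. We always have $\pi_{lu}\ge\pi_{v_su}$. The gap is at least $\kappa$ when $H_{s't}=1$, which has probability at least $\kappa$. Thus $d_l\ge d_{v_s}+\kappa^2$, and $\bar w_l^J\le e^{-T\kappa^2/3}\bar w_{v_s}^J$. Each $v_s$ is used by at most $D$ nodes $l$, which proves (9).

Every statistic in Steps 1–6 averages a multilinear polynomial in distinct entries of $\mathbf Z$. Expand these polynomials, using the true sets $R$ and $\{v_s\}$. Call the resulting averages of monomials *basic averages*. The next lemma is proved in Section B.3.

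**Lemma B.1.** *With probability at least $1-p^{-\tau}$, the following holds for all basic averages and all admissible $\lambda$. The average changes by $o(1)$ when $Z$ is replaced by $\pi$, $\langle\cdot\rangle$ by $\mathsf E$, $w^{[p]\setminus\{i,u\}}$ by $\bar w^{[p]}$, and $w^R$ by $\bar w^R$.*

We work on this event. The replacement then holds for any combination of basic averages with $O(1)$ coefficients, even if the coefficients depend on the data. Such coefficients are treated as constants under $\mathsf E$.

Write $g_x=\sigma(C+\delta x)$, so that $\theta=g_1-g_0\ge\kappa$. Given $O(1)$ rows, call a column $l$ *regular* if it is pure and its community $t$ contains none of these rows. For such a column and each of these rows $i$,

$$
\pi_{il}=g_{x_i},\qquad x_i=\sum_{s\in a_i}H_{st}.\tag{10}
$$

By (9), regular columns carry population weight at least $1-\omega-o(1)$.

**Step 1.** The number $z$ is the mean of $\mathbf Z$, so $z\in[-o(1),1+o(1)]$. The maximum in Step 1, divided by $\beta^2$, equals

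$$
\max_{i\ne j}\operatorname*{ave}_{l\ne i,j}\mathsf E(\pi_{il}-z)(\pi_{jl}-z)+o(1)\le1+o(1).
$$

For a lower bound, take $i$ and $j$ pure in the same community $s$. For each $l$ with $s\notin a_l$, pick $t\in a_l$. Given all entries except $H_{st}$, the variable $\pi_{il}=\pi_{jl}$ takes two values at least $\kappa$ apart, each with probability at least $\kappa$. Hence $\mathsf E(\pi_{il}-z)^2\ge\kappa^3/2$. At most $D$ columns have $s\in a_l$, so the normalized maximum is at least $\kappa^3/4\ge\kappa^4$. It follows that $\lambda$ is admissible and $|z|\le2$.

**Steps 2 and 3.** For distinct $i,j$, let

$$
\Delta_u=\sum_l\bar w_l^{[p]}\,\mathsf E(\pi_{il}-\pi_{jl})\pi_{ul},\qquad\text{with }\pi_{0l}=1 .
$$

Then

$$
G_{i0}-G_{j0}=\frac{\Delta_0}\lambda+o(1),\qquad G_{iu}-G_{ju}=\frac{\Delta_u-z\Delta_0}{\lambda^2}+o(1)\quad(u\ne0).
$$

True twins have all $\Delta_u=0$, and so pass the test. Any pair that passes satisfies

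$$
\max_{u\ne i,j}|\Delta_u|\le0.15\,\kappa^3/S+o(1).\tag{11}
$$

Now let $a_i\ne a_j$. For each $s\in a_i\cup a_j$, at most one of $i,j$ is pure in $s$. We can therefore choose a pure node $u_s\notin\{i,j\}$ of $s$. Put

$$
f_l=\sum_{s\in a_i}(\pi_{u_sl}-g_0)-\sum_{s\in a_j}(\pi_{u_sl}-g_0).
$$

On a regular column, (10) gives $f_l=\theta(x_i-x_j)$. Since $g$ is increasing,

$$
(\pi_{il}-\pi_{jl})f_l\ge\kappa^2\,\mathbb 1\{x_i\ne x_j\}.
$$

The event $x_i\ne x_j$ has probability at least $\kappa$. To see this, condition on all entries except one $H_{st}$ with $s$ in exactly one of $a_i,a_j$. Therefore

$$
\sum_l\bar w_l^{[p]}\,\mathsf E(\pi_{il}-\pi_{jl})f_l\ge\kappa^3-O(\omega)-o(1)\ge\kappa^3/2 .
$$

The left side is a linear combination of $\Delta_0$ and the $\Delta_{u_s}$, with absolute coefficients summing to at most $3S$. Some $|\Delta_u|$ is thus at least $\kappa^3/(6S)$, which violates (11). The twin classes and the set $R$ are found exactly.

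**Step 4.** Pairs of distinct pure nodes of $R$ carry weight at least $1-2\omega-o(1)$. For such a pair, $(\pi_{ul}-z)/\lambda$ takes the values $\tilde g_x=(g_x-z)/\lambda$, $x\in\{0,1\}$, each with probability at least $\kappa$. Hence $(\mu_1,\mu_2,\mu_3)$ is within $O(\omega)+o(1)$ of the first three moments of a law on $\{\tilde g_0,\tilde g_1\}$ with both masses at least $\kappa$.

The exact moments of this law satisfy $\mu_{r+2}=(\tilde g_0+\tilde g_1)\mu_{r+1}-\tilde g_0\tilde g_1\mu_r$, with $\mu_0=1$. For these moments, (5) equals $(\mu_2-\mu_1^2)(x-\tilde g_0)(x-\tilde g_1)$. The atoms satisfy $|\tilde g_x|\le2/\kappa^2$ and $\tilde g_1-\tilde g_0\ge\kappa/3$. The roots of (5) are therefore Lipschitz functions of the moments nearby, with a neighborhood and a constant that depend only on $\kappa$. We conclude that $\hat g_x=\tilde g_x+O(\omega)+o(1)$.

It follows that $W$ is an affine function of $Z$ whose coefficients are within $O(\omega)+o(1)$ of those of $(Z-g_0)/\theta$. In Steps 5 and 6 we may thus, at a cost of $O(\omega)+o(1)$, pass to population averages with $W_{il}$ replaced by

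$$
m_{il}=(\pi_{il}-g_0)/\theta\in[0,1/\kappa].
$$

On a regular column, $m_{il}=0$ if $x_i=0$, $m_{il}=1$ if $x_i=1$, and $m_{il}\ge1+\kappa$ if $x_i\ge2$.

**Step 5.** The statistic equals $\sum_l\bar w_l^R\,\mathsf E\,m_{ul}(m_{ul}-1)+O(\omega)+o(1)$. If $u$ is pure, the expectation vanishes on regular columns. If $u$ is mixed, it is at least $\kappa^3$ on regular columns, because $x_u\ge2$ has probability at least $\kappa^2$. The test is therefore correct. Every pure node has a twin, so all pure nodes are found.

**Step 6.** All but $O(1)$ of the columns $v_t$ are regular, and on these $m_{v_sv_t}=H_{st}$. The remaining columns contribute $o(1)$.

Let $S\ge3$. The product $m_{jv_t}\prod_{s\in F}(1-H_{st})$ is nonnegative, and it vanishes if $a_j\subseteq F$. If there is an $s_0\in a_j\setminus F$, the product is at least one when $H_{s_0t}=1$ and $H_{st}=0$ for all $s\in F$. This event has probability at least $\kappa^{S+1}$. Hence (6) holds exactly when $a_j\subseteq F$.

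Let $S=2$. For binary $x$ and $y$, direct substitution in (7) gives

$$
m^2+\ell_c(m,x,y)=\begin{cases}m(m+2c-3),&x+y=0,\\(m-1)(m-\tfrac12),&x+y=1,\\(m-c)^2,&x+y=2.\end{cases}\tag{12}
$$

This is nonnegative whenever $c\ge1$ and $m\in\{0\}\cup[1,\infty)$. Add to every score the number $\operatorname{ave}_t\mathsf E\,m_{jv_t}^2$, which does not depend on $(s,s',c)$. Uniformly in $(s,s',c)$, the result is the population average of (12) over regular columns, up to $O(\omega)+o(1)$.

For $\{s,s'\}=a_j$ and $c=(g_2-g_0)/\theta\in[1,1/\kappa]$, expression (12) vanishes identically. For any other pair, we may assume $s\notin a_j$. With probability at least $\kappa^4$, we have $H_{st}=1$ and $H_{rt}=0$ for all $r\in a_j\cup\{s'\}$. On this event (12) equals $1/2$, for every $c$. The true pair therefore wins by at least $\kappa^4/2-O(\omega)-o(1)>0$. ∎

### B.3 Proof of Lemma B.1

There are $O(p^{S+1})$ basic averages. We apply Lemma A.1 with $L=(\tau+S+2)\log p$, which satisfies its restriction on $L$ when $B$ is large. We apply Lemma A.2 with $\epsilon$ a large multiple of $\sqrt{(\log p)/p}$, and with $\Sigma$ the set of communities of the rows involved. A union bound then gives the stated probability.

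*Unweighted averages.* Condition on the matrices $\mathbf H^{(n)}$. An average over columns has at least a constant multiple of $Np$ terms, where the constant depends on $D$. The terms use disjoint entries of $\mathbf Z$ and have degree at most $\rho$. Lemmas 1 and A.1 allow us to replace $Z$ by $\pi$ at a cost of order $\sqrt{V^\rho L/(Np)}=o(1)$. Lemma A.2 then allows us to replace $\langle\cdot\rangle$ by $\mathsf E$. The overall mean $z$ is handled row by row.

*Weights.* Fix an admissible $\lambda$. The degrees in Step 2 are unweighted averages, and deleting three columns changes $d_l$ by $o(1)$. Hence, uniformly in $l$,

$$
w_l^{[p]\setminus\{i,u\}}=(1+o(1))\,\bar w_l^{[p]},\qquad w_l^R=(1+o(1))\,\bar w_l^R .\tag{13}
$$

*Weighted averages.* Condition also on the entries of $\mathbf Z$ that determine the weights. The monomials use none of these entries. In Step 3 they use only entries with an endpoint in $\{i,u\}$. In Steps 4 and 5 they use only entries with an endpoint outside $R$. Distinct terms again use disjoint entries.

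Lemma A.1 therefore applies on the event that all weights are at most $2De^{T/\kappa^2}/p$. This event is determined by the conditioning, and it follows from (9) and (13). In Steps 3 and 5 the error is $o(1)$ as before. In Step 4 there are order $Np^2$ terms of degree at most three. The error is of order $\sqrt{V^3L/(Np^2)}$, which is $o(1)$ because $V\le p$ and $Np\ge BV^2\log p$.

Once $Z$ has been replaced by $\pi$, all terms lie in $[0,1]$. By (13), we can then replace the weights by population weights. These do not depend on $\mathbf H$ for fixed $\lambda$, so Lemma A.2 applies. In Step 4 we apply it row by row. ∎

### B.4 Proof of Proposition 2

The method is unchanged when $\mathbf Y$ is replaced by $\mathbf Z$. Put $\epsilon=\kappa^2/20$. By (4), $|\langle Z_{il}-\pi_{il}\rangle|\le\epsilon$ for all pairs, except with probability at most $p^2\exp(-2N\epsilon^2/V)\le p^{-\tau}$.

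If $a_i\subseteq a_j$, then $\pi_{il}\le\pi_{jl}$ for all $l$, so $\langle Z_{il}-Z_{jl}\rangle\le2\epsilon$. Otherwise, take $s\in a_i\setminus a_j$ and a pure node $l\ne i$ of $s$. Then $l\ne j$, and

$$
\pi_{il}\ge\sigma(C+\Gamma_{ss})\ge\sigma(C+S\delta)+\kappa\ge\pi_{jl}+\kappa .
$$

Hence $\langle Z_{il}-Z_{jl}\rangle\ge\kappa-2\epsilon$. This case occurs because $q\ge2$, so $\kappa-2\epsilon\le\Delta\le1+2\epsilon$. The threshold $\kappa\Delta/2$ thus lies strictly between $2\epsilon$ and $\kappa-2\epsilon$. ∎

## C Lower Bounds

### C.1 Information on Trees

An observation of a sign $\xi\in\{\pm1\}$ is *symmetric* if its conditional law is $(1+\xi f)Q$, where $f$ has a symmetric distribution under the probability measure $Q$. Its *strength* is $x=\int f^2dQ$. For uniform $\xi$, this is the second moment of the posterior mean. The following rules are standard in information percolation, and we include a proof for completeness.

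**Lemma C.1.**

*(i) If $\xi$ is obtained from $\xi'$ through a symmetric binary channel with correlation $\theta$, then a symmetric observation of $\xi$ with strength $x$ is a symmetric observation of $\xi'$ with strength $\theta^2x$.*

*(ii) Two conditionally independent symmetric observations with strengths $x_1,x_2$ form a symmetric observation with strength at most $1-(1-x_1)(1-x_2)\le x_1+x_2$.*

*Proof.* In (i), $f$ is replaced by $\theta f$. In (ii), $Q=(1+f_1f_2)\,Q_1\otimes Q_2$ and $f=(f_1+f_2)/(1+f_1f_2)$, which is symmetric under $Q$. Using $1/(1+y)\ge1-y$ and symmetry,

$$
1-x=\int\frac{(1-f_1^2)(1-f_2^2)}{1+f_1f_2}\,dQ_1dQ_2\ge(1-x_1)(1-x_2),
$$

where $0/0$ is read as zero. ∎

Consider a $b^2$-ary tree running from layer $j$ to layer $K$, with correlations $\theta_{j+1},\dots,\theta_K$. Let $x_j$ be the strength of its leaves as an observation of its root. With $n=b^2$ and $y=\theta_j^2x_j$, Lemma C.1 gives

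$$
x_{j-1}\le1-(1-y)^n=y\sum_{i=0}^{n-1}(1-y)^i\le ny\Big(1-\frac y2\Big)\le\frac{ny}{1+y/2}.
$$

Thus $2b^2/x_{j-1}\ge1+(b\theta_j)^{-2}\,2b^2/x_j$. We also have $V_{j-1}=1+(b\theta_j)^{-2}V_j$ and $x_K=V_K=1$. By induction,

$$
x_k\le2b^2/V_k.\tag{14}
$$

### C.2 Proof of Theorem 3

*The family.* Start with $p_0=3$, and give each node above layer $K$ exactly $b$ pure children. Add to layer $k$ one more node $u$, pure in a community $s\in[p_{k-1}]$, with its own full $b$-ary tree of descendants. Varying $s$ gives $p_{k-1}$ hierarchies with the stated widths. No two are equivalent in the sense of Definition 1, so recovering $\mathbf A_{k:K}$ determines $s$. Let $\mathbb P_s$ be the law of one observed network.

*The forest.* Encode each entry $X_e$ as the sign $\xi_e=2X_e-1$. Since $C_j=-\delta_j/2$, an entry joining nodes with different parents copies its parent entry through a symmetric channel with correlation $\theta_j$. An entry joining two siblings has no random parent. We regard it as a copy, through a symmetric channel, of its own auxiliary sign fixed at $+1$. The entries of $\mathbf X_0$ are independent and uniform. All signs therefore form a forest of independent trees.

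For a pair $e$ in layer $k$, let $O_e$ be the block of observed entries descending from it. Given $\xi_e$, this block is independent of all other blocks and has law $(1+\xi_ef)Q$, with strength $x=x_k$. The remaining observed entries join two descendants of the same node of layer $k$. They are independent of the blocks and their law does not depend on $s$, so we ignore them.

*A reference law.* The blocks not involving $u$ have the same joint law for every $s$. Let $\mathbb Q$ keep this law, and make the blocks $O_{ul}$ independent draws from $Q$. Reveal the former blocks first, and then the $O_{ul}$ one at a time.

Under $\mathbb P_s$, the conditional law of $O_{ul}$ is $(1+m_lf)Q$, where $m_l$ is the conditional mean of $\xi_{ul}$ given the blocks already revealed. The chain rule and the bound $\mathrm{KL}\le\chi^2$ give

$$
\mathrm{KL}(\mathbb P_s\,\|\,\mathbb Q)\le x\sum_{l\ne u}\mathbb E_s\,m_l^2.\tag{15}
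$$

*Bounding the predictions.* By Jensen's inequality, $\mathbb E_sm_l^2$ can only increase if we reveal all blocks other than $O_{ul}$. Only blocks in the tree of $\{u,l\}$ matter. If this tree has an auxiliary sign, we may make that sign uniform and reveal it. By the symmetry under flipping all signs, this leaves the second moment unchanged.

The tree can now be rerooted at $\{u,l\}$. Lemma C.1 bounds $\mathbb E_sm_l^2$ by the sum, over the observations, of their strength times their squared path correlation with $\xi_{ul}$.

At most $2b^{2h}$ pairs of layer $k$ have their most recent common ancestor entry with $\{u,l\}$ exactly $h$ layers up. Their squared path correlations are at most $b^{-4h}$, because $\theta_j\le1/b$ for $j\le k$. The blocks therefore contribute at most $2x\sum_{h\ge1}b^{-2h}\le x$.

An auxiliary sign is present only if the nodes $u$ and $l$ have a common ancestor. If the most recent one is $h$ layers up, this sign contributes at most $b^{-2(h-1)}$. There are at most $b^h$ such nodes $l$. Summed over $l$, the auxiliary signs contribute at most $\sum_{h\ge1}b^hb^{-2(h-1)}\le2b$.

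Combining these bounds with (14) and (15),

$$
\mathrm{KL}(\mathbb P_s\,\|\,\mathbb Q)\le2bx+p_kx^2\le\frac{8b^4}{\min(V_k,V_k^2/p_k)}=\frac{8b^4\log p_k}{n_k}.
$$

*Conclusion.* Let $s$ be uniform. Its mutual information $I$ with the $N$ networks is at most $N\max_s\mathrm{KL}(\mathbb P_s\|\mathbb Q)$. Since $p_k=bp_{k-1}+1$ and $p_{k-1}\ge3$, we have $\log p_k\le b\log p_{k-1}$. The assumption on $N$ then gives $I\le0.1\log p_{k-1}$. By Fano's inequality, any estimator identifies $s$ with probability at most

$$
\frac{I+\log2}{\log p_{k-1}}\le0.1+\frac{\log2}{\log3}<\frac34.\qquad∎
$$

### C.3 Proof of Corollaries 1 and 2

Let $\bar V_j$ be the value of (2) when all $\theta_j=\theta$. Then $V_j\le\bar V_j$ on $\mathcal H_K$. In the three regimes, $\bar V_j$ is respectively bounded, equal to $K-j+1$, and of order $(b\theta)^{-2(K-j)}$.

For the lower bounds we use Theorem 3 with $\delta_j=4\operatorname{artanh}\theta$ and $\gamma_j=S\delta_j+1$. This gives $\theta_j=\theta$, and the family lies in $\mathcal H_K$ for large $M$. For the upper bounds we take $\tau=2$, so that the failure probability is at most $1/8$.

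*Corollary 1.* In layer $j$, apply the row method to one of the networks if $p_j\ge B\bar V_j^\rho\log p_j$. Otherwise apply the mean method to all of them. In the latter case, $\log p_j$ is at most a constant times $\log(2\bar V_j)$. It is also at most $(j+1)\log D$. By Propositions 1 and 2, a constant multiple of

$$
\max_j\ \bar V_j\min\{j+1,\log(2\bar V_j)\}
$$

networks suffices. This gives the three upper bounds.

If $b\theta<1$, Theorem 3 with $k=1$ gives a lower bound of order $n_1\asymp(b\theta)^{-2K}$. If $b\theta=1$, take $k=\lceil\log_bK\rceil$. Then $V_k\asymp p_k\asymp K$, so $n_k\asymp K\log K$. If $b\theta>1$, the lower bound is trivial.

*Corollary 2.* Let $d_0=(K\log b-\log K)/\log(b^{-3}\theta^{-4})$. Since $p_j\ge2b^j$, there is a constant $c>0$ such that, throughout $\mathcal H_K$,

$$
\frac{p_j}{V_j^2\log p_j}\ge c\,\frac{b^K(b^3\theta^4)^{K-j}}K=c\,(b^3\theta^4)^{K-j-d_0}.
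$$

Theorem 1 thus applies whenever $K-k\le d_0-C$, for a large constant $C$.

Conversely, let $K-k=\lceil d_0\rceil+C$ for a large integer $C$. Since $b^3\theta^4<1/b$, we have $k\asymp K$. In the family of Theorem 3, $V_k\to\infty$ and $V_k^2(\log p_k)/p_k\asymp(b^3\theta^4)^{-C}$. Hence $n_k\ge80b^5$ for large $C$ and $K$, and one network does not suffice. ∎

## D Recovery with Arbitrary Weights

This section proves Theorem 4. Set $\epsilon=\min\{\kappa/32,\ \eta/(16(r_0+2))\}$. Choose $b_0\ge r+2$ with $3\exp(-b_0^2\kappa^2/512)\le\epsilon$. All these constants depend only on $S$ and $M$. We may assume $p_j/D_j\ge B$ for all $j\ge k$, since otherwise the bound in the theorem is trivial.

### D.1 Good Entries

We define a set of entries on which the algorithm will be correct, without reference to its estimated thresholds. Every entry of layer $K$ is *good*. An entry $\{s,t\}$ of layer $j-1$ is good if both of the following hold, and *bad* otherwise.

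1. The average of $\mathbf X_j$ over $P_s\times P_t$ is within $\kappa/16$ of $\sigma(C_j+\Gamma_{j,st}X_{j-1,st})$.
2. At most a fraction $\kappa/16$ of the entries in $P_s\times P_t$ are bad.

Given layers $0,\dots,j$, the entries of layer $j$ are bad independently, because their status depends on disjoint trees of pure descendants. We claim that each is bad with probability at most $\epsilon$. This is trivial for $j=K$. Suppose it holds for $j$. By Hoeffding's inequality, condition 1 fails with probability at most $2e^{-b_0^2\kappa^2/128}$, and condition 2 fails with probability at most $e^{-b_0^2\kappa^2/512}$. This proves the claim for $j-1$.

### D.2 The Inclusion Test

Fix a layer $k\ge2$. Let $\Phi(i,j,F,F')$ be the left side of (8), evaluated at the true matrix $\mathbf X_k$. Given $\mathbf H$, its terms are independent over $l$, with means

$$
(\pi_{il}-\pi_{jl})\prod_{u\in F}\pi_{ul}\prod_{u\in F'}(1-\pi_{ul}).\tag{16}
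$$

If $a_i\subseteq a_j$, these means are nonpositive.

Otherwise, pick $s\in a_i\setminus a_j$. Let $F$ consist of $r$ pure nodes of $s$, and let $F'$ consist of $r$ pure nodes of each $t\in a_j$, avoiding $i$ and $j$. Consider a column $l$ with $a_l\cap(a_i\cup a_j)=\varnothing$. This excludes at most $2SD_k$ columns. Writing $v_t$ for a pure node of community $t$, expression (16) equals $(\pi_{il}-\pi_{jl})\Lambda^r$, where

$$
\Lambda=\pi_{v_sl}\prod_{t\in a_j}(1-\pi_{v_tl}).
$$

Let $E$ be the event that $\mathbf H$ equals one on $\{s\}\times a_l$ and zero on $a_j\times a_l$. It has probability at least $\kappa^{S^2+S}$. On $E$, we have $\pi_{il}-\pi_{jl}\ge\kappa$, and every factor of $\Lambda$ takes its largest value. Call the resulting product $\Lambda_*\ge\kappa^{S+1}$. Off $E$, some factor is smaller by at least $\kappa$, so $\Lambda\le(1-\kappa)\Lambda_*$. Therefore

$$
\mathsf E(\pi_{il}-\pi_{jl})\Lambda^r\ge\Lambda_*^r\{\kappa^{S^2+S+1}-(1-\kappa)^r\}\ge\eta .
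$$

For this choice of $F$ and $F'$, the mean of $\Phi$ is at least $\eta-4SD_k/p\ge15\eta/16$.

### D.3 Proof of Theorem 4

For each layer $j\ge k$, consider the following three events.

- In layer $j$, every statistic $\Phi$ is within $\eta/16$ of its conditional mean given layers $0,\dots,j-2$.
- For $h\in\{j-1,j\}$, every row of layer $h$ has at most $2\epsilon p_h$ bad entries.
- At least a fraction $3\kappa/4$ of the off-diagonal entries of $\mathbf X_{j-1}$ are zero.

The first event is controlled by Hoeffding's inequality given $\mathbf X_{j-1}$, Lemma A.2, and a union bound over polynomially many statistics. The other two are controlled by Hoeffding's inequality, using $p_{j-1}\ge p_j/D_j$. For large $B$, all three hold except with probability at most $p_j^B\exp\{-p_j/(BD_j)\}$. We work on their intersection over $j\ge k$.

We show by downward induction that $\hat{\mathbf X}_j$ agrees with $\mathbf X_j$ on good entries. This holds for $j=K$. Suppose it holds for $j$. Each statistic (8) uses at most $r_0+2$ rows, so it differs from $\Phi$ by at most $4\epsilon(r_0+2)\le\eta/4$. By Section D.2, all these statistics are below $\eta/2$ for a true inclusion, and one exceeds $\eta/2$ for a false inclusion. Hence $\mathbf A_j$ is recovered.

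For a good entry of layer $j-1$, the block average of $\hat{\mathbf X}_j$ is within $\kappa/8$ of $\sigma(C_j+\Gamma_{j,st}X_{j-1,st})$. It is therefore within $\kappa/8$ of $\sigma(C_j)$ if the entry is zero, and at least $\sigma(C_j)+7\kappa/8$ if the entry is one.

Bad entries form a fraction at most $4\epsilon\le\kappa/8$ of layer $j-1$, and good zeros form a fraction at least $5\kappa/8$. The quantile $y$ is thus within $\kappa/8$ of $\sigma(C_j)$. The threshold $y+\kappa/2$ then classifies every good entry correctly, which completes the induction.

The algorithm examines $O(p_j^{r_0+2})$ statistics in layer $j$, so it runs in polynomial time. ∎
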